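# On the Universality of Posterior Sampling for Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample from a Bayesian posterior is random, and under suitable conditions this randomness makes it differentially private. This has raised the hope that standard Bayesian samplers can replace algorithms designed for privacy. We determine how far that hope is justified. We show that posterior sampling is *universal*. For every private algorithm that uses $n$ records of $d$ bits, there is a Bayesian model such that one $\epsilon$-private draw from its tempered posterior, given $\tilde O(n^2d^2/\epsilon)$ records, suffices to reproduce the algorithm's output distribution on every population. One draw can serve $2^{nd}$ algorithms at once. The bound is optimal up to a factor of $d$, since some task needs $\Omega(n^2d/\epsilon)$ records with every Bayesian model. In contrast, stochastic gradient MCMC whose privacy is certified by the moments accountant is not universal. Whatever the model and the running time, it needs $2^{\Omega(\sqrt d)}$ records for a task that one posterior draw solves with $O(d)$.

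## 1 Introduction

Models fitted to medical or financial records can disclose the records themselves. Differential privacy (DP) (Dwork et al., 2006) rules this out by limiting the effect of any one record on the output. Many algorithms now satisfy the definition. Most were designed for one task, and each has its own privacy proof.

Bayesian inference suggests a more uniform approach. If the log-likelihood is bounded, a single posterior draw is private, and tempering the likelihood sets the privacy level (Wang et al., 2015; Dimitrakakis et al., 2017). The user only has to choose a model.

Li et al. (2017) carried this approach over to stochastic gradient Markov chain Monte Carlo (SG-MCMC). They certified the privacy of the whole chain with the moments accountant of Abadi et al. (2016). They then argued, from experiments, that a standard sampler can compete with purpose-built frameworks such as PATE (Papernot et al., 2017).

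Their comparison raises a general question: *can Bayesian sampling do everything that a private algorithm can do?* There is reason to doubt it. A posterior sees the data only through a sum with one term per record. A private algorithm may compare records with one another, solve equations, test its own stability, and act on the results. Sampling is known to be competitive for several families of problems (Section 5), but to our knowledge the general question has not been answered.

In this paper we answer it in terms of sample size, for records of $d$ bits.

1. **One posterior draw is universal** (Theorem 1). Every $(1,O(1/n))$-DP algorithm on $n$ records can be simulated, in total variation and on every population, from one $\epsilon$-DP posterior draw given $\tilde O(n^2d^2/\epsilon)$ records.
2. **The quadratic cost is necessary** (Theorem 4). Some test that is privately solvable with $n$ records needs $\Omega(n^2d/\epsilon)$ records with every $\epsilon$-DP posterior. A quadratic bound also holds for unbounded likelihoods under approximate DP.
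3. **SG-MCMC with the moments accountant is not universal** (Theorem 5). It can need superpolynomially more records than one posterior draw. The same bound applies to DP-SGD.

The third result comes from the way privacy is certified. If only the last iterate has to be private and the running time is unrestricted, Langevin sampling is universal again (Corollary 7).

## 2 Preliminaries

Records belong to $\mathcal X=\{0,1\}^d$ with $d\ge1$. A dataset is $X=(x_1,\dots,x_N)\in\mathcal X^N$, and $\hat P_X$ is its empirical distribution. For a distribution $P$ and a function $f$ on $\mathcal X$ we write $Pf=\sum_xP(x)f(x)$. Total variation distance is denoted $\mathrm{TV}$. Logarithms are natural unless a base is shown. Proofs are in the supplementary material (SM) after the references.

### 2.1 Differential Privacy

**Definition 1 (Differential privacy).** A mechanism $M$ is $(\epsilon,\delta)$-DP if
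$$\Pr(M(X)\in A)\le e^\epsilon\Pr(M(X')\in A)+\delta$$
for every event $A$ and all datasets $X,X'$ that differ in one position. We write $\epsilon$-DP when $\delta=0$.

Iterating the definition gives *group privacy*. If $X$ and $X'$ differ in at most $k$ positions, then
$$\Pr(M(X)\in A)\le e^{k\epsilon}\Pr(M(X')\in A)+e^{k\epsilon}\delta/\epsilon. \tag{1}$$

For a mechanism $M$ on $\mathcal X^n$, let $M(P)$ be the law of its output when the $n$ records are drawn independently from $P$. Every statistical guarantee of $M$ under the population $P$ is a property of this law. For a finite family $\mathcal M$ of such mechanisms, put
$$\Delta(P,Q)=\max_{M\in\mathcal M}\mathrm{TV}\big(M(P),M(Q)\big).$$

### 2.2 Posterior Sampling

**Definition 2 (Posterior sampler).** A model consists of a prior $\pi$ on any parameter space and a positive function $p(x\mid\theta)$, such that
$$\pi_X(d\theta)\ \propto\ \pi(d\theta)\prod_{i=1}^Np(x_i\mid\theta)$$
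is normalizable for every $X\in\mathcal X^N$. A *posterior sampler* draws $\theta\sim\pi_X$ and outputs a possibly randomized function of $\theta$. We call it $(\epsilon,\delta)$-DP if the draw $\theta$ itself is $(\epsilon,\delta)$-DP.

We do not require $p(\cdot\mid\theta)$ to sum to one, so tempered posteriors and Gibbs posteriors are included. Several independent draws are also included, because they form one draw from a product model.

It matters that $\theta$ itself is private. Otherwise $\theta$ could encode the dataset, and the post-processing could run any algorithm on it.

If $\log p(x\mid\theta)$ takes its values in an interval of length $\epsilon/2$, then replacing a record changes both the likelihood and the normalizer by a factor of at most $e^{\epsilon/2}$. The draw is then $\epsilon$-DP (McSherry and Talwar, 2007; Wang et al., 2015).

### 2.3 Stochastic Gradient MCMC and the Moments Accountant

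Private stochastic gradient Langevin dynamics (SGLD) forms a minibatch $I_t$ by including each record independently with probability $\tau/N$. It clips each log-likelihood gradient to norm $L$, obtaining $\tilde g_t(x_i)$, and updates
$$\theta_{t+1}=\theta_t+\frac{\eta_t}{2}\Big(\frac{\nabla\log\pi(\theta_t)}{N}+\frac1\tau\sum_{i\in I_t}\tilde g_t(x_i)\Big)+\mathcal N\Big(0,\frac{\eta_t}{N}I\Big).$$
The moments accountant uses only the fact that the data enter through a noisy sum of bounded vectors. The next definition keeps this feature and leaves the rest free.

**Definition 3 (Accounted sampler).** Fix a number of steps $T$, sampling rates $q_t\in[1/N,1]$ and noise levels $\sigma_t\ge1$. At step $t$ the sampler uses its own randomness and its past observations to choose a map $g_t$ from $\mathcal X$ to the Euclidean unit ball of $\mathbb R^r$. It then observes
$$z_t=\frac1{\sigma_t}\sum_{i\in I_t}g_t(x_i)+\xi_t,\qquad \xi_t\sim\mathcal N(0,I),$$
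where $I_t$ contains each index independently with probability $q_t$. Its output is any function of its randomness and of $z_1,\dots,z_T$. Its *budget* is
$$\rho=\sum_{t=1}^Tq_t^2/\sigma_t^2 .$$

The condition $\sigma_t\ge1$ is a hypothesis of the moment bound of Abadi et al. (2016). In the range where that bound applies, the accountant certifies $\epsilon$ of order $\sqrt{\rho\log(1/\delta)}$.

For SGLD we have $\rho=L^2\sum_t\eta_t/(4N)$, and the step size bound of Li et al. (2017) gives $\rho=O(\epsilon^2/\log(1/\delta))$. The Hamiltonian and thermostat variants also fit the definition, as does DP-SGD.

## 3 Universality Analysis for Bayesian Sampling

We first construct a model that simulates a given family of private mechanisms. We then show that its sample size is close to the best possible, and that accounted samplers cannot match it.

### 3.1 Sample size bounds for universal posterior sampling

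The parameter of the model is a probability distribution $\theta$ on $\mathcal X$, and the likelihood of a record is $\theta(x)$. The mechanisms to be simulated enter only through the prior. The prior builds $\theta$ by a random number of multiplicative updates, with features obtained by running the mechanisms on random artificial data.

---

**Algorithm 1: Universal Posterior Sampling**

**Input:** data $X\in\mathcal X^N$, a finite family $\mathcal M$ of mechanisms on $\mathcal X^n$, privacy level $\epsilon$, accuracy $\alpha$. Set
$$\gamma=\frac{\alpha^2}{8000\,n},\qquad B=\log\frac{2^d}{\gamma},\qquad\lambda=\frac{\epsilon}{2B}.$$

**A random feature $F$** (does not use the data).

1. Draw $M\in\mathcal M$, $j\in\{1,\dots,n\}$ and $S=(a_i,b_i)_{i\le n}\in\mathcal X^{2n}$ uniformly and independently.
2. For $x\in\mathcal X$, let $W_x$ be the output law of $M$ when record $j$ is $x$ and every other record $i$ is $a_i$ or $b_i$ according to an independent fair coin.
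3. Put $r_y(x)=\min\{e,\ (dW_x/dW_{\mathbf 0})(y)\}$. Here $\mathbf 0$ is the all-zero record, and the derivative is that of the absolutely continuous part.
4. Draw $y_1,\dots,y_n$ from $W_{\mathbf 0}$ and fair bits $s_1,\dots,s_n\in\{0,1\}$, all independently. Return $F=\frac1n\sum_{l=1}^ns_l\,r_{y_l}$.

**The prior $\pi$** (does not use the data).

5. Start with $\theta$ uniform on $\mathcal X$. Toss a fair coin until it shows tails. After each head, draw a new feature $F$ and replace $\theta$ by
$$\theta^F(x)=(1-\gamma)\,\theta(x)\Big[1+\frac{\alpha}{100}\big(F(x)-\theta F\big)\Big]+\gamma2^{-d}.$$

**Output:** one draw from $\pi_X(d\theta)\propto\pi(d\theta)\prod_{i=1}^N\theta(x_i)^\lambda$.

---

Since $0\le F\le e$, each $\theta^F$ is again a probability distribution.

**Theorem 1.** *Let $\alpha,\beta,\epsilon\in(0,1]$. Let $\mathcal M$ be a finite family of $(1,\frac{\alpha}{8n})$-DP mechanisms on $\mathcal X^n$, with arbitrary output spaces. Algorithm 1 is $\epsilon$-DP for every $N$. Moreover, there is an absolute constant $C$ such that, if*
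$$N\ \ge\ \frac{C\,n}{\epsilon\alpha^2}\Big(d+\log\frac n\alpha\Big)\Big(nd+\log\frac{|\mathcal M|}{\alpha\beta}\Big), \tag{2}$$
*then its output $\theta$ has the following properties.*

1. *For every dataset $X\in\mathcal X^N$, with probability at least $1-\beta$ we have $\Delta(\theta,\hat P_X)\le\alpha$.*
2. *For every distribution $P$ on $\mathcal X$, if $X\sim P^N$, then with probability at least $1-2\beta$ we have $\Delta(\theta,P)\le2\alpha$.*

*Proof.* See Section A of the SM.

**Remark 1.** To simulate $M$, draw $n$ synthetic records from $\theta$ and run $M$ on them. If $M$ solves a statistical task with probability $p$, the simulation solves it with probability at least $p-2\alpha-2\beta$. It can be repeated indefinitely, for any members of $\mathcal M$, at no further privacy cost. The population is arbitrary, and $\theta$ need not be close to it in total variation.

**Remark 2.** The tempered posterior is also the ordinary posterior of a misspecified model. Give each $x\in\mathcal X$ probability $2^{-d}\theta(x)^\lambda$, and put the remaining mass on a symbol that never occurs in the data.

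The proof rests on two lemmas. The first says that when a private mechanism can tell a model from the truth, a random feature has a quantifiable chance of improving the model's log-likelihood.

**Lemma 2.** *Let $\mathcal M$ be as in Theorem 1, and suppose $\Delta(P,Q)>\alpha$. Then the random feature satisfies*
$$\sum_xP(x)\log\Big[1+\frac\alpha{100}\big(F(x)-QF\big)\Big]\ \ge\ 4\gamma$$
*with probability at least $\omega=4\gamma\,|\mathcal M|^{-1}\,2^{-n(2d+1)}$.*

The gain is of order $\alpha^2/n$. Replacing records one at a time would only give a bounded feature with advantage $\alpha/n$. That yields a gain of order $\alpha^2/n^2$ and a cubic sample size. The averaging over pairs in Step 2 keeps the advantage and lowers the variance of the feature to $O(1/n)$.

The second lemma says that the posterior avoids every parameter that can be improved in one step.

**Lemma 3.** *Let $\mathsf K$ be a Markov kernel, $\theta_0$ a point, and $\pi=\sum_{k\ge0}2^{-k-1}\mathsf K^k(\theta_0,\cdot)$. Let $\mathcal L$ be a bounded positive likelihood. Suppose that*
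$$\int\mathcal L(\theta')\,\mathsf K(\theta,d\theta')\ge H\,\mathcal L(\theta)\qquad\text{for all }\theta\in\mathcal B.$$
*Then the posterior probability of $\mathcal B$ is at most $2/H$.*

A standard posterior concentration argument would pay for the prior mass of the entire sequence of updates that leads to a good parameter. Lemma 3 pays for one update.

### 3.2 Lower bounds for posterior samplers

A *test* is a pair $(\mathcal P_0,\mathcal P_1)$ of sets of distributions on $\mathcal X$. An algorithm solves it with error $b$ if, for each $i\in\{0,1\}$ and each $P\in\mathcal P_i$, it outputs $i$ with probability at least $1-b$ on records drawn independently from $P$.

**Theorem 4.** *There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, $\epsilon\in(0,1]$ and $\delta\ge0$, and suppose that*
$$\Lambda:=\log\min\{2^d,\ \epsilon/\delta\}\ \ge\ 100\log n .$$
*Then there is a test on $\mathcal X$ such that:*

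1. *a $1$-DP mechanism solves it with error $1/20$ from $n$ records;*
2. *every $(\epsilon,\delta)$-DP posterior sampler that solves it with error $1/3$ uses $N\ge c\,n^2\Lambda/\epsilon$ records.*

*Proof.* See Section B of the SM.

Take $\delta=0$ and $2^d\ge n^{100}$, and let $\alpha,\beta$ be small constants. By Theorems 1 and 4, the worst-case cost of replacing a private algorithm by a posterior draw lies between
$$\Omega(n^2d/\epsilon)\qquad\text{and}\qquad O(n^2d^2/\epsilon).$$
Thus the dependence on $n$ and $\epsilon$ in (2) is optimal, and polynomial dependence on the record length is unavoidable.

The test asks whether the sample contains both ends of some edges of a fixed random graph. A general mechanism can examine pairs of records and detect this at the birthday threshold. A private posterior depends on a pair of records only through averages of bounded products, and these cannot recognize the edges until individual records are repeated many times.

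### 3.3 Lower bounds for accounted samplers

**Theorem 5.** *Let $P_0$ be a distribution on $\mathcal X$. Let $\chi_1,\dots,\chi_D:\mathcal X\to\{-1,1\}$ have mean zero and be orthogonal under $P_0$, and put $P_s=(1+\chi_s)P_0$. For an accounted sampler with budget $\rho$, let $\mathsf O_s$ be its output law on $N$ independent records from $P_s$. Then for every integer $m\ge1$,*
$$\frac1D\sum_{s=1}^D\mathrm{TV}(\mathsf O_s,\mathsf O_0)\ \le\ 2Ne^{27\rho}\,2^{-m/2}+\frac{6\,\big(8+8\rho N^4\big)^m}{D}.$$

*Proof.* See Section C of the SM.

The bound does not involve the dimension of the model or the number of iterations.

**Remark 3.** The usual statistical query argument does not give this result. It needs the perturbation of a gradient to dominate its sampling fluctuation (see Abbe et al., 2021). Definition 3 allows noise of order $1$ on a sum whose sampling fluctuation is of order $\sqrt N$, and it allows adaptive reuse of the same records. We instead approximate the likelihood ratio of one record by a polynomial of low degree in the noise. We then control this polynomial uniformly over everything that the other records could contribute.

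## 4 Examples

We illustrate the theorems in three settings. All comparisons are analytical.

### 4.1 One Model for All Short Programs

Fix a programming language. Let $\mathcal M$ contain every $(1,\frac\alpha{8n})$-DP mechanism on $\mathcal X^n$ that has a program of at most $nd$ bits, with no limit on running time. Then $\log|\mathcal M|=O(nd)$, so (2) has the same order as for a single mechanism.

A curator can therefore publish one posterior draw without knowing which analysis will be requested. The guarantee holds for all members of $\mathcal M$ simultaneously, so the analyst may choose one after seeing the draw.

### 4.2 Finding a Hidden Hyperplane

For nonzero $s\in\{0,1\}^d$, let $P_s$ be uniform on $\{x:s\cdot x=0\bmod2\}$. The task is to recover $s$. This is a form of parity learning (Kasiviswanathan et al., 2011).

Take a uniform prior on $s$ and the log-likelihood $\frac\epsilon2\mathbf 1\{s\cdot x=0\}$, with $\epsilon\le1$. The draw is $\epsilon$-DP. The posterior odds of any wrong value against the true one have expectation
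$$\Big(\frac{1+e^{-\epsilon/2}}2\Big)^N\le e^{-\epsilon N/6}.$$
Hence $O(d/\epsilon)$ records suffice.

**Corollary 6.** *Suppose an accounted sampler with $N$ records and budget $\rho$ recovers a uniformly random $s$ with probability at least $1/2$. Then*
$$\big(\rho+\log 2N\big)\,\log\big(2N(1+\rho)\big)=\Omega(d).$$
*In particular, $\rho\le1$ forces $N=2^{\Omega(\sqrt d)}$, and $N=d^{O(1)}$ forces $\rho=\Omega(d/\log d)$.*

*Proof.* Apply Theorem 5 with $P_0$ uniform, $\chi_s(x)=(-1)^{s\cdot x}$, $D=2^d-1$ and $m=\lceil2\log_2(20Ne^{27\rho})\rceil$. The success probability is at most
$$\frac1D+\frac1{10}+\frac{6(8+8\rho N^4)^m}{D}.$$
So $D\le18(8+8\rho N^4)^m$, and the claim follows by taking logarithms. ∎

No reparametrization, preconditioner, momentum or step size schedule within Definition 3 removes this gap.

### 4.3 The Last Iterate of SGLD

The accountant protects every iterate of the chain. The picture changes when only the last one has to be private.

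**Corollary 7.** *Assume the setting of Theorem 1, including (2), and let $\delta>0$. There is a model on $\mathbb R$, with a standard Gaussian prior and a smooth Lipschitz log-likelihood, for which the following holds. For a suitable step size and number of steps, the last iterate of full-batch SGLD is $(\epsilon,\delta)$-DP. A fixed function of this iterate has both properties in Theorem 1, with failure probabilities larger by at most $\delta$.*

*Proof.* See Section D of the SM.

We give no bound on the number of steps.

## 5 Related Work

Dimitrakakis et al. (2017) and Wang et al. (2015) gave conditions under which posterior sampling is private, and Zhou and Liu (2026) give a recent treatment in Rényi divergence. Li et al. (2017), Heller and Fetaya (2021) and Bertazzi et al. (2025) study the privacy of the Markov chains used in practice. These works start from a sampler and analyze its privacy. Theorem 1 starts from a private algorithm and builds a sampler.

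McSherry and Talwar (2007) observed that every pure DP mechanism is an exponential mechanism. Their score is an arbitrary function of the whole dataset, so it does not give a posterior. Additive scores are known to be essentially optimal for pure private PAC learning (Beimel et al., 2019) and for private convex optimization (Gopi et al., 2022; Ganesh et al., 2022). These are the closest universality results we know, and each concerns the minimization of an additive loss. On the negative side, Foulds et al. (2016) showed that one posterior sample loses statistical efficiency in exponential families. Chen et al. (2026) obtain near Bayes-optimal private estimators in Gaussian models by other methods. Theorem 4 bounds all models at once.

Bun et al. (2023) proved that DP and replicability are equivalent up to a near-quadratic change in sample size. Blanc et al. (2025) proved polynomial equivalence between DP and every privacy notion that satisfies certain axioms. These results compare notions of stability, and they do not restrict the form of the algorithm.

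Our construction uses several known ideas.

- Fitting a distribution by multiplicative updates until no test objects is the method of Trevisan et al. (2009) and Hardt and Rothblum (2010). Private synthetic data for large query classes goes back to Blum et al. (2008). Marcussen et al. (2025) study simulators against tests that use many samples.
- The averaging in Step 2 combines the stabilizing effect of bagging (Soloff et al., 2024) with the paired samples of Steinke and Zakynthinou (2020).
- The truncation in Step 3 is in the spirit of conversions from approximate to pure local privacy (Bun et al., 2018).
- Comparing each bad model with a better neighbor, as in Lemma 3, also appears in Bayesian variable selection (Yang et al., 2016).

Theorem 4 uses a Rademacher bound for matrices of bounded factorization norm, as in Srebro and Shraibman (2005). Theorem 5 is closest to the parity lower bounds for local privacy (Kasiviswanathan et al., 2011), for pan-private and shuffle protocols (Cheu and Ullman, 2021), and for gradient descent with limited precision (Abbe and Sandon, 2020; Abbe et al., 2021). Like Cheu and Ullman, we change the distribution of one record at a time. The additional difficulty here is that each record can influence many adaptively chosen steps.

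## 6 Conclusion

Posterior sampling has been studied as one way to obtain differential privacy. We have shown that, for statistical tasks on finite records, it can simulate every other way. The cost is quadratic in the sample size, and this is optimal. Samplers certified by the moments accountant do not share this property, although the last iterate of a long Langevin run does.

Three questions remain open. First, our bounds for posterior sampling differ by a factor of $d$. Second, the bound $2^{\Omega(\sqrt d)}$ in Corollary 6 may not be tight. Third, Theorem 1 says nothing about computation. Its output generates synthetic data, which is hard to do privately in general under cryptographic assumptions (Ullman and Vadhan, 2011). It would be useful to know which efficient private algorithms have an efficiently samplable Bayesian counterpart.

---

# Supplementary Material

## A Proof of Theorem 1

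### A.1 Proof of Lemma 2

Write $\delta_0=\alpha/(8n)$. Choose $M\in\mathcal M$ and an event $A$ with $M(P)(A)-M(Q)(A)>\alpha$. For this $M$, and for given $S$ and $j$, define
$$f(x)=f_{S,j}(x)=W_x(A).$$
This function does not depend on the pair $(a_j,b_j)$. We will describe a modified law of the feature under which the expected gain is large, and then change measure.

**Choosing the law of $S$.** Let $R_t=tP+(1-t)Q$ and $\Phi(t)=M(R_t)(A)$. The function $\Phi$ is a polynomial, and $\int_0^1\Phi'(t)\,dt>\alpha$. Also $\int_0^1dt/\sqrt{t(1-t)}<3.2$. Hence there is $t\in(0,1)$ such that
$$w\,\Phi'(t)\ge\frac{\alpha}{3.2},\qquad\text{where }w=\sqrt{t(1-t)}\le\tfrac12 .$$

Fix this $t$. Draw the $2n$ entries of $S$ independently from $R_t$, and keep $j$ uniform. The records selected by the fair coins are then independent with law $R_t$. Differentiating the product measure gives $\Phi'(t)=n\,\mathbb E[Pf-Qf]$. Therefore
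$$w\,\mathbb E[Pf-Qf]\ge\frac{5\alpha}{16n}. \tag{3}$$

**The variance of $f$.** Fix $S$. For $\sigma\in\{-1,1\}^n$, let $\psi(\sigma)\in[0,1]$ be the probability that the output of $M$ lies in $A$ when record $i$ equals $a_i$ if $\sigma_i=1$ and $b_i$ otherwise. For uniform $\sigma$,
$$\mathbb E_\sigma[\sigma_j\psi(\sigma)]=\tfrac12\big(f_{S,j}(a_j)-f_{S,j}(b_j)\big).$$
By Bessel's inequality, the squares of these numbers sum to at most $\mathrm{Var}_\sigma\psi\le1/4$. Thus
$$\sum_{j=1}^n\big(f_{S,j}(a_j)-f_{S,j}(b_j)\big)^2\le1 .$$
Since $(a_j,b_j)$ is independent of $f_{S,j}$, the $j$th term has expectation $2\,\mathbb E\,\mathrm{Var}_{R_t}f_{S,j}$. For uniform $j$ we obtain $\mathbb E\,\mathrm{Var}_{R_t}f\le1/(2n)$.

The law of total variance gives
$$\mathrm{Var}_{R_t}f\ \ge\ t\,\mathrm{Var}_Pf+t(1-t)(Pf-Qf)^2\ \ge\ w^2\,P\big[(f-Qf)^2\big].$$
Consequently
$$w^2\,\mathbb E\,P\big[(f-Qf)^2\big]\le\frac1{2n}. \tag{4}$$

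**Choosing the law of the bits.** Draw $y_1,\dots,y_n$ from $W_{\mathbf 0}$ as in Algorithm 1. Set $s_l=c_l\mathbf 1\{y_l\in A\}$, where the $c_l$ are independent Bernoulli variables with mean $w$.

The channel $x\mapsto W_x$ is a mixture of $(1,\delta_0)$-DP channels. So the positive part $(W_x-eW_{\mathbf 0})_+$ has total mass at most $\delta_0$. This positive part equals $W_x(dy)-r_y(x)W_{\mathbf 0}(dy)$, and therefore
$$f(x)-\delta_0\le\int_Ar_y(x)\,W_{\mathbf 0}(dy)\le f(x).$$

Put $\nu=F-wf$. Given $S$ and $j$, the mean of $\nu(x)$ lies in $[-w\delta_0,0]$. Its variance is at most $we/n$, because $r_y(x)\le e$ and $\int r_y(x)W_{\mathbf 0}(dy)\le1$. Hence, for every $x$,
$$\mathbb E\,\nu(x)^2\le\frac{e}{2n}+\frac{\delta_0^2}4\le\frac{3}{2n}.$$
It follows that
$$\mathbb E\,P\big[(\nu-Q\nu)^2\big]\le2\,\mathbb E\,P[\nu^2]+2\,\mathbb E\,Q[\nu^2]\le\frac6n.$$
Combining these bounds with (3) and (4),
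$$\mathbb E[PF-QF]\ge\frac{5\alpha}{16n}-\frac{\delta_0}2=\frac\alpha{4n},\qquad \mathbb E\,P\big[(F-QF)^2\big]\le\frac1n+\frac{12}n=\frac{13}n .$$

**The gain.** Let $G$ be the sum in the statement of the lemma. We have $\frac{\alpha}{100}|F-QF|\le\frac12$, and $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$. Therefore
$$\mathbb E\,G\ \ge\ \frac{\alpha^2}{400n}-\frac{13\alpha^2}{10^4\,n}\ \ge\ \frac{\alpha^2}{1000n}=8\gamma .$$
Since $G\le1$, the event $\{G\ge4\gamma\}$ has probability at least $4\gamma$ under the modified law.

We changed only the laws of $M$, of $S$ and of the bits, and all three were originally uniform on finite sets. So the modified law of $(M,j,S,y,s)$ has density at most $|\mathcal M|\cdot2^{2nd}\cdot2^n$ with respect to the original law. Under the original law, the event therefore has probability at least $\omega$. ∎

### A.2 Proof of Lemma 3

We have $\pi\mathsf K=\sum_{k\ge1}2^{-k}\mathsf K^k(\theta_0,\cdot)\le2\pi$. Hence
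$$H\int_{\mathcal B}\mathcal L\,d\pi\ \le\ \int\mathcal L\,d(\pi\mathsf K)\ \le\ 2\int\mathcal L\,d\pi .\qquad∎$$

### A.3 Completing the proof

**Privacy.** Every $\theta$ generated by the prior satisfies $\gamma2^{-d}\le\theta(x)\le1$. So $\lambda\log\theta(x)\in[-\epsilon/2,0]$, and the draw is $\epsilon$-DP by Section 2.2.

**The first property.** For a sufficiently large absolute constant $C$, condition (2) implies
$$N\ge\frac{B}{\gamma\epsilon}\log\frac2{\omega\beta}. \tag{5}$$

Fix $X$ and put $\mathcal L(\theta)=\prod_i\theta(x_i)^\lambda$. Let $\mathsf K(\theta,\cdot)$ be the law of $\theta^F$, so that the prior has the form required by Lemma 3. Let
$$\mathcal B=\{\theta:\Delta(\hat P_X,\theta)>\alpha\},$$
which is an open subset of the simplex.

For $\theta\in\mathcal B$, apply Lemma 2 to the pair $(\hat P_X,\theta)$. With probability at least $\omega$,
$$\frac1N\sum_{i=1}^N\log\frac{\theta^F(x_i)}{\theta(x_i)}\ \ge\ \log(1-\gamma)+4\gamma\ \ge\ 2\gamma .$$
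So Lemma 3 applies with $H=\omega e^{2\gamma\lambda N}=\omega e^{\gamma\epsilon N/B}$. By (5), $\pi_X(\mathcal B)\le2/H\le\beta$.

**The second property.** Let $X\sim P^N$, and define
$$Z(X)=\mathbb E_F\prod_{i=1}^N\Big[1+\frac\alpha{100}\big(F(x_i)-PF\big)\Big].$$
For fixed $F$, the factors are independent and positive, with mean one. Thus $\mathbb E\,Z(X)=1$.

If $\Delta(\hat P_X,P)>\alpha$, then Lemma 2 for the pair $(\hat P_X,P)$ gives $Z(X)\ge\omega e^{4\gamma N}$. By Markov's inequality, (5) and $\epsilon\le1\le B$,
$$\Pr\big(\Delta(\hat P_X,P)>\alpha\big)\le\omega^{-1}e^{-4\gamma N}\le\beta .$$
The first property and the triangle inequality for $\Delta$ finish the proof. ∎

## B Proof of Theorem 4

Split $\mathcal X$ into two halves $\mathcal U$ and $\mathcal V$, each of size $V=2^{d-1}$. Set
$$K=\lfloor n^2/1000\rfloor,\qquad k_0=\frac{\Lambda}{40\epsilon},\qquad R=e^{\Lambda/40},\qquad H=4R^2,\qquad\delta'=\frac{R\delta}{\epsilon}.$$
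Then $2V\ge e^\Lambda\ge n^{100}$ and $\delta'\le Re^{-\Lambda}$. In this section $o(1)$ denotes a quantity that tends to zero as $n\to\infty$, uniformly in the other parameters.

**Step 1: choosing a graph.** Let $\mathcal C$ be the convex hull of the functions $(u,v)\mapsto a(u)b(v)$ on $\mathcal U\times\mathcal V$, where $a$ and $b$ take values in $\{-1,1\}$. It contains every average of products $a(u)b(v)$ with $|a|,|b|\le1$. Define
$$\mathcal F=\Big\{\frac{f_1}{f_2}-1\ :\ f_1,f_2\in2H\mathcal C,\quad f_1,f_2\ge\frac1H,\quad f_1\le2f_2\Big\}.$$

Let $G$ be a list of $|G|=\lceil V^{3/2}\rceil$ independent uniform pairs $(u_i,v_i)\in\mathcal U\times\mathcal V$, viewed as the edges of a bipartite graph. Let $\mathbb E_G$ denote the average over this list, and $\mathbb E_{\rm unif}$ the average over $\mathcal U\times\mathcal V$. Put
$$\mathrm{disc}(G)=\sup_{f\in\mathcal F}\big(\mathbb E_Gf-\mathbb E_{\rm unif}f\big).$$
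This is nonnegative, because $0\in\mathcal F$.

For a class $\mathcal H$, let
$$\mathfrak R(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1{|G|}\sum_i\sigma_ih(u_i,v_i),$$
where the $\sigma_i$ are independent random signs. We use three standard facts (Shalev-Shwartz and Ben-David, 2014, Chapter 26).

- *Symmetrization:* $\mathbb E\,\mathrm{disc}(G)\le2\mathfrak R(\mathcal F)$.
- *Massart's lemma:* the convex hull of $k$ functions bounded by $1$ has $\mathfrak R\le\sqrt{2\log k/|G|}$.
- *Contraction:* composing a class with an $\ell$-Lipschitz function multiplies $\mathfrak R$ by at most $\ell$.

By Massart's lemma, $\mathfrak R(\mathcal C)\le\sqrt{2\log(4^V)/|G|}\le2V^{-1/4}$.

The logarithm is $H$-Lipschitz on $[1/H,\infty)$. So the class of differences $\log f_1-\log f_2$ has complexity at most $4H^2\mathfrak R(\mathcal C)$. These differences are at most $\log 2$, and the exponential is $2$-Lipschitz on $(-\infty,\log2]$. Hence $\mathfrak R(\mathcal F)\le8H^2\mathfrak R(\mathcal C)$, and
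$$\mathbb E\,\mathrm{disc}(G)\le32H^2V^{-1/4}.$$

Let $\mathrm{col}(G)$ be the probability that two independent uniform entries of $G$ share an endpoint. Its expectation is at most $1/|G|+2/V\le3/V$. By Markov's inequality we can fix $G$ so that
$$\mathrm{disc}(G)\le96H^2V^{-1/4}=O(n^{-15}),\qquad\mathrm{col}(G)\le9/V. \tag{6}$$

**Step 2: the test and its private solution.** Let $\mathcal P_0$ consist of the distributions whose support spans no edge of $G$. Let $\mathcal P_1$ consist of the uniform distributions on the $2K$ endpoints of $K$ disjoint edges of $G$.

The mechanism computes the size of a largest matching in the subgraph of $G$ induced by its $n$ records. It adds standard Laplace noise, and outputs $1$ if the result exceeds $5$. Replacing a record changes the matching size by at most one, so the mechanism is $1$-DP.

Under $\mathcal P_0$ the matching size is zero. Under $\mathcal P_1$ it is at least the number $Y$ of the $K$ edges that have both ends in the sample. For large $n$,
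$$\mathbb E\,Y\ \ge\ K\,\frac{n(n-1)}{4K^2}\Big(1-\frac1K\Big)^{n-2}\ \ge\ \frac{n^2}{5K}\ \ge\ 200 .$$
Increasing functions of disjoint sets of multinomial counts are nonpositively correlated (Dubhashi and Ranjan, 1998). So $\mathrm{Var}\,Y\le\mathbb E\,Y$, and Chebyshev's inequality gives $\Pr(Y<10)<0.01$. The error of the mechanism is at most $0.01+e^{-5}/2<1/20$.

**Step 3: how a private posterior depends on two values.** Consider an $(\epsilon,\delta)$-DP posterior sampler, and let $\phi(\theta)\in[0,1]$ be its probability of outputting $1$ given $\theta$. Choose two disjoint sets of positions with total size at most $k_0$, and fix the records in all other positions. Let $\mu_{u,v}$ be the posterior when the first set is filled with copies of $u$ and the second with copies of $v$.

*Claim. There is $f\in\mathcal F$ such that $|\int\phi\,d\mu_{u,v}-f(u,v)|\le6H^2\delta'$ for all $(u,v)\in\mathcal U\times\mathcal V$.*

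To prove this, put
$$\mu=\mu_{\mathbf 0,\mathbf 0},\qquad a_u=\frac{d\mu_{u,\mathbf 0}}{d\mu},\qquad b_v=\frac{d\mu_{\mathbf 0,v}}{d\mu}.$$
The likelihood is a product over records, so $\mu_{u,v}\propto a_ub_v\,\mu$. By (1), any two of these posteriors satisfy $\mu'(E)\le R\mu''(E)+\delta'$ for every event $E$.

For $E=\{a_u>2R\}$ this gives $2R\mu(E)\le R\mu(E)+\delta'$, so $\mu(E)\le\delta'$. For $E=\{a_u<1/(2R)\}$ it gives $\mu(E)\le\mu(E)/2+\delta'$, so $\mu(E)\le2\delta'$. The same bounds hold for $b_v$.

Let $E_{u,v}$ be the set on which $a_u$ or $b_v$ lies outside $[1/(2R),2R]$. Then
$$\mu(E_{u,v})\le6\delta',\qquad\mu_{u,v}(E_{u,v})\le7R\delta' .$$

Clip $a_u$ and $b_v$ to that interval, obtaining $\tilde a_u$ and $\tilde b_v$, and let $\tilde\mu_{u,v}\propto\tilde a_u\tilde b_v\,\mu$. Since $\tilde a_u\tilde b_v\in[1/H,H]$, we have $\tilde\mu_{u,v}(E_{u,v})\le6H^2\delta'$. The measures $\mu_{u,v}$ and $\tilde\mu_{u,v}$ are proportional outside $E_{u,v}$. So their total variation distance is at most the larger of their masses on $E_{u,v}$, which is at most $6H^2\delta'$. Finally, the function
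$$\int\phi\,d\tilde\mu_{u,v}=\frac{\int(1+\phi)\,\tilde a_u\tilde b_v\,d\mu}{\int\tilde a_u\tilde b_v\,d\mu}-1$$
of $(u,v)$ belongs to $\mathcal F$. This proves the claim.

**Step 4: comparing two random populations.** Draw $K$ independent pairs $(u_k,v_k)$ and let
$$P=\frac1{2K}\sum_{k=1}^K\big(\delta_{u_k}+\delta_{v_k}\big),$$
where $\delta_u$ is the point mass at $u$. In experiment 0 the pairs are uniform on $\mathcal U\times\mathcal V$. In experiment 1 they are uniform entries of $G$.

In experiment 0, the probability that $P\notin\mathcal P_0$ is at most $K^2|G|/V^2=o(1)$. In experiment 1, the probability that $P\notin\mathcal P_1$ is at most $K^2\mathrm{col}(G)=o(1)$. So if the sampler solves the test with error $1/3$, its probability of outputting $1$ is larger in experiment 1 by at least $1/3-o(1)$.

Suppose now that $N\le Kk_0/e^2$. Generate each record by choosing a uniform index $k$ and a uniform side, independently of the pairs. By the Chernoff bound, some index is chosen more than $k_0$ times with probability at most
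$$K\Big(\frac{eN}{Kk_0}\Big)^{k_0}\le Ke^{-k_0}\le Ke^{-\Lambda/40}\le n^{-1/2}.$$

Condition on a choice of indices and sides for which this does not happen. Pass from experiment 0 to experiment 1 by changing the law of one pair at a time. Given the other pairs, Step 3 applies to the pair being changed. Each change therefore raises the probability of outputting $1$ by at most $\mathrm{disc}(G)+12H^2\delta'$. By (6) and the bound on $\delta'$, the total increase is at most
$$n^{-1/2}+K\big(\mathrm{disc}(G)+12H^2\delta'\big)=o(1).$$
For large $n$ this is a contradiction. Hence $N>Kk_0/e^2\ge c\,n^2\Lambda/\epsilon$. ∎

## C Proof of Theorem 5

We condition on the sampler's own randomness and prove the bound for the transcript $z=(z_1,\dots,z_T)$. Averaging and post-processing then give the theorem.

Put $h_t=g_t/\sigma_t$. This map is determined by $z_1,\dots,z_{t-1}$, and $\|h_t(x)\|\le1/\sigma_t\le1$. Let $R=\sqrt{1+\rho N^4}$. Since $q_t\ge1/N$, in every run on at most $N$ records the transcript and the noise $\xi=(\xi_1,\dots,\xi_T)$ satisfy
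$$\|z-\xi\|^2\le N^2\sum_t\sigma_t^{-2}\le\rho N^4\le R^2. \tag{7}$$

**Step 1: approximation by a polynomial.** For $w\in\mathbb C$ and $v=(v_1,\dots,v_T)\in\mathbb C^{rT}$, define
$$L_z(x;w,v)=\prod_{t=1}^T\Big[1-q_t+q_t\exp\Big(w\,h_t(x)^{\top}v_t-\tfrac12w^2\|h_t(x)\|^2\Big)\Big].$$
Expand this entire function of $w$ as $\sum_{k\ge0}c_k(x;v)\,w^k$. The coefficient $c_k$ is a polynomial in $v$ of degree at most $k$. Put
$$L^m_z(x;v)=\sum_{k\le m}c_k(x;v).$$

Consider any run of the sampler, with noise $\xi$, and fix $x$. Let $\zeta$ be an independent standard complex Gaussian vector, with $\mathbb E|\zeta_i|^2=1$ in each coordinate. Take $v=\xi$ or $v=\xi+\zeta$.

Given the past, the exponential in the $t$th factor has mean one. Its absolute second moment is $\exp(|w|^2\|h_t(x)\|^2)$ in the first case and $\exp(2|w|^2\|h_t(x)\|^2)$ in the second. For $|w|=\sqrt2$, the conditional absolute second moment of the whole factor is therefore at most
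$$1+q_t^2\big(e^{4/\sigma_t^2}-1\big)\le1+54\,q_t^2/\sigma_t^2 .$$
Hence $\mathbb E|L_z(x;w,v)|^2\le e^{54\rho}$. Averaging over the circle $|w|=\sqrt2$ gives
$$\sum_k2^k\,\mathbb E|c_k(x;v)|^2\le e^{54\rho}.$$
Write $a=e^{27\rho}2^{-m/2}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big|L_z(x;1,\xi)-L_z^m(x;\xi)\big|\le a,\qquad\mathbb E\big|L^m_z(x;\xi+\zeta)\big|^2\le2e^{54\rho}. \tag{8}$$

**Step 2: few indices correlate with the polynomial.** Define
$$\Gamma_s(z)=\sup_{v\in\mathbb R^{rT},\ \|v-z\|\le R}\ \Big|\sum_xP_0(x)\chi_s(x)L_z^m(x;v)\Big| .$$
This is a function of the transcript alone.

We need a bound on polynomials that does not depend on the dimension. The monomials $\zeta^{\mathbf k}/\sqrt{\mathbf k!}$, indexed by multi-indices $\mathbf k$, are orthonormal. So for any polynomial $\varphi$ of degree at most $m$ and any $u$ with $\|u\|\le2R$, the Cauchy–Schwarz inequality gives
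$$|\varphi(u)|^2\ \le\ \mathbb E|\varphi(\zeta)|^2\sum_{k\le m}\frac{\|u\|^{2k}}{k!}\ \le\ e\,(2R)^{2m}\,\mathbb E|\varphi(\zeta)|^2 .$$

Now run the sampler on $N$ records from $P_0$. By (7), every $v$ in the definition of $\Gamma_s(z)$ is within distance $2R$ of $\xi$. Hence
$$\Gamma_s(z)^2\le e\,(2R)^{2m}\ \mathbb E_\zeta\Big|\sum_xP_0(x)\chi_s(x)L_z^m(x;\xi+\zeta)\Big|^2 .$$
Sum over $s$, apply Bessel's inequality in $L^2(P_0)$, and use (8). This gives
$$\mathbb E\sum_s\Gamma_s(z)^2\le2e\,(2R)^{2m}e^{54\rho}.$$

Let $\mathsf H_0$ be the law of the transcript in this run, and let $\mathcal B_s=\{z:\Gamma_s(z)>a\}$. By Markov's inequality,
$$\frac1D\sum_s\mathsf H_0(\mathcal B_s)\le\frac{2e\,(8R^2)^m}{D}. \tag{9}$$

**Step 3: changing one record at a time.** Fix $s$. Let $\mathsf H_i$ be the law of the transcript when the first $i$ records come from $P_s$ and the others from $P_0$. To compare $\mathsf H_i$ with $\mathsf H_{i-1}$, use a reference run in which record $i$ is omitted and the other records keep their laws.

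Condition on the other records and on their minibatch memberships. Let $u_t$ be their contribution at step $t$, and put $\xi_t=z_t-u_t$. In the reference run, $z_t$ has conditional law $\mathcal N(u_t,I)$ given the past. If record $i$ is present with value $x$, the conditional law is
$$(1-q_t)\,\mathcal N(u_t,I)+q_t\,\mathcal N\big(u_t+h_t(x),I\big).$$
So the likelihood ratio of the transcript with respect to the reference run is $L_z(x;1,\xi)$. For every set $E$ of transcripts, it follows that
$$\mathsf H_i(E)-\mathsf H_{i-1}(E)=\mathbb E_{\rm ref}\Big[\mathbf 1_E(z)\sum_xP_0(x)\chi_s(x)L_z(x;1,\xi)\Big].$$

Suppose $E$ is disjoint from $\mathcal B_s$. By (8), replacing $L_z(x;1,\xi)$ with $L_z^m(x;\xi)$ changes the right side by at most $a$. After the replacement, (7) shows that on $E$ the inner sum is at most $\Gamma_s(z)\le a$ in absolute value. Thus $|\mathsf H_i(E)-\mathsf H_{i-1}(E)|\le2a$.

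For an arbitrary set $E$, summing over $i$ gives
$$\mathsf H_0(E)-\mathsf H_N(E)\ \le\ \mathsf H_0(\mathcal B_s)+\mathsf H_0(E\setminus\mathcal B_s)-\mathsf H_N(E\setminus\mathcal B_s)\ \le\ \mathsf H_0(\mathcal B_s)+2Na .$$
Take the supremum over $E$, average over $s$, and apply (9) with $2e\le6$. ∎

## D Proof of Corollary 7

The prior $\pi$ of Algorithm 1 is a Borel probability measure on the compact set of distributions $\theta$ with $\min_x\theta(x)\ge\gamma2^{-d}$. So it is the image of $\mathcal N(0,1)$ under a measurable map $\Psi$ into that set. Put
$$\ell(u,x)=\lambda\log\Psi(u)(x)\in[-\epsilon/2,0].$$
With a standard Gaussian prior on $u$ and log-likelihood $\ell$, the posterior law of $\Psi(u)$ is exactly $\pi_X$.

Each $\ell(\cdot,x)$ is an almost everywhere limit of smooth, compactly supported functions with values in $[-\epsilon/2,0]$. By dominated convergence, the corresponding posteriors converge in total variation. There are finitely many datasets. So we can fix one smooth model whose posterior $\mu_X$ is within $\delta/2$ of the unsmoothed posterior for every $X$. By Section 2.2, a draw from $\mu_X$ is $\epsilon$-DP.

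Take the clipping threshold above the largest derivative of the smooth log-likelihood, so that clipping never acts. Full-batch SGLD started at $0$ is then the Euler scheme for the Langevin diffusion with target $\mu_X$. The drift of this diffusion is smooth and globally Lipschitz. Such a diffusion converges to its target in total variation from every starting point (Roberts and Tweedie, 1996, Theorem 2.1). Fix a time at which its law is within $\delta/8$ of $\mu_X$ for every $X$.

On this fixed time interval, consider the continuous interpolation of the Euler scheme with step $h$. Its drift differs from the exact drift by $O(h)$ in mean square, because the drift is Lipschitz and second moments stay bounded. By Girsanov's theorem, its relative entropy with respect to the diffusion is $O(h)$. Choose $h$ small enough and dividing the time interval. By Pinsker's inequality, the last iterate $u_T$ is then within $\delta/4$ of $\mu_X$ in total variation for every $X$.

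It follows that $u_T$ is $(\epsilon,(1+e^\epsilon)\delta/4)$-DP, and hence $(\epsilon,\delta)$-DP because $\epsilon\le1$. The law of $\Psi(u_T)$ is within $\delta$ of $\pi_X$ for every $X$, so Theorem 1 gives the two stated properties. ∎
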